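# Near-Global Optimality of Policy Gradient Play with a Shared Seed in Finite Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Policy gradient play in Markov potential games reaches stationary points of the potential, and these can be far from optimal. We show that a shared random seed removes this obstacle without any communication. For given finite action sets, discount factor and accuracy $\epsilon$, we construct one policy class that does not depend on the rewards or the transitions. Each agent's action depends only on the state, the seed and its own parameters. Every first-order stationary point of this class is within $\epsilon$ of the global maximum of the potential and is an $\epsilon$-Nash equilibrium. This holds in every finite game whose potential identity covers time-dependent Markov policies, provided the initial distribution has full support. From any initialization, projected stochastic gradient play on individual rewards then has an expected error of at most $4\epsilon$ after polynomially many episodes. The bounds are polynomials of high degree in the number of joint actions. We prove that the number of parameters must grow with the number of joint actions, and that exchanging parameters cannot replace the seed. For static games with a monotone submodular potential, a variant of size polynomial in the number of agents attains the ratio $1-1/e$, up to a small additive error, at every stationary point.

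## I. Introduction

Agents that learn in a common environment have to coordinate, and a communication network is the usual means. Aydın and Eksin [1] study policy gradient play in which each policy depends on the parameters of all agents, tracked over a time-varying network. They prove convergence to a stationary point of the potential in Markov potential games. In their experiments networked policies earn more than independent ones, which they attribute to coordination. Their algorithm also uses a second resource: the agents must agree on geometrically distributed horizons, and [1, Remark 1] proposes a common seed for this purpose.

Two questions remain. The first is whether a policy class can guarantee that stationary points are good. The second is which resource such a guarantee needs, the network or the seed. We show that the seed suffices and that exchanging parameters does not.

In our basic construction, a shared geometric random variable selects a window in a table of mixed actions, and each agent plays the average of its own window. A fixed action profile, the *anchor*, fills the front of the table. The geometric law is memoryless, so shifting all tables by one position transfers probability to the anchor, and a stationary point cannot be much worse than the anchor. We use tables with two anchors to compare pairs of joint actions. After ties are broken, each agent can read its part of a nearly optimal joint action from its own tables. That joint action anchors the tables that are played most of the time.

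We prove that the resulting class satisfies a gradient domination inequality: the suboptimality of the potential is at most $\epsilon$ plus a polynomial multiple of the first-order gap (Theorem 1). The proof combines the shift argument (Lemma 2), tie-breaking (Lemma 3) and a local readout (Lemma 4). Almost sure and finite-time guarantees for the last iterate of gradient play follow (Theorem 2).

Earlier analyses of independent policy gradient in Markov potential games [2], [3] reach a Nash equilibrium [4]–[6]. Its quality can be bounded under a smoothness condition on the game [7], [8]. Gradient domination holds for a single agent [9], but it fails for product policies even under a common reward [10]. In common-reward games, global optimality has been obtained by letting agents condition on the current actions of their predecessors during training [10], [11].

Log-linear learning is a different route. It selects potential maximizers of finite-horizon games in the limit of vanishing noise when joint actions are observed [12]. In static games it has finite-time bounds, whose exponent grows as the target error and the suboptimality gap shrink [13]. To our knowledge, gradient domination has not been shown before for policies that use no information about the other agents' actions or parameters.

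Several of our tools come from other areas. Correlation devices for decentralized policies appear in [14]. Window averages, a pinned boundary and the derivative along a shift are taken from the analysis of spatially coupled codes [15], [16]. A geometric prior with rare committed types appears in the electronic mail game [17]. Potential maximizers are known to be selected by global games and by designed signals under strategic complementarities [18], [19]. They are also singled out by robustness to incomplete information [20] and by perfect foresight dynamics [21]. Our tie-breaking adapts the isolation lemma [22].

This study makes three contributions:

*i)* a policy class of size polynomial in the number of joint actions, all of whose stationary points are nearly globally optimal, with convergence guarantees for gradient play;

*ii)* proofs that the seed and the dependence on the number of joint actions are necessary;

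*iii)* a class of size polynomial in the number of agents for static games with a monotone submodular potential.

The rewards may differ across agents, and no agent needs to observe the potential. Unlike [1], we require finite states and actions, and we project the parameters onto simplices. The exponents in our bounds are too large for direct implementation.

## II. Markov Potential Games

The agents are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ has a finite action set $\mathcal A_i$ with at least two elements, one of which we label $o_i$. Let $\mathcal A=\prod_i\mathcal A_i$ and $K=|\mathcal A|$, so that $\sum_i|\mathcal A_i|\le K$. The state space $\mathcal S$ is finite, and transitions depend on the state and the joint action. The initial distribution is $\rho$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Under a joint policy $\Pi$, agent $i$ has the value

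$$V_i^\Pi(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k r_i(s_k,a_k)\,\Big|\,s_0=s\Big].$$

**Definition 1 (Markov Potential Game)** *The game is a Markov potential game if there is a reward $r$, with value $V^\Pi$, such that*

$$V_i^{(\hat\pi_i,\pi_{-i})}(s)-V_i^{(\pi_i,\pi_{-i})}(s)=V^{(\hat\pi_i,\pi_{-i})}(s)-V^{(\pi_i,\pi_{-i})}(s)\tag{1}$$

*for all $i$, all $s$ and all individual Markov policies, which may depend on time.*

This is the identity of [1, Definition 1]. Requiring it for time-dependent policies is stronger than requiring it only for stationary ones. The two requirements agree in finite-horizon games whose state includes the stage. Definition 1 also covers all common-reward games, and all games with action-independent transitions and a potential game at each state.

**Assumption 1** *The rewards $r_i$ and $r$ take values in $[0,1]$, and $\rho_{\min}:=\min_s\rho(s)>0$.*

The first condition is a normalization. The second is the usual exploration condition for policy gradient methods [9]. We write $V^*$ for the optimal value of a central controller that chooses joint actions and receives $r$.

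**Definition 2 (Seeded Policy Class)** *A seeded class consists of a random seed $\omega$ and, for each agent, a finite product of simplices $\Theta_i$ and smooth maps $x_i(\cdot,\omega):\Theta_i\to\Delta(\mathcal A_i)$. Given $\omega$, the agents sample their actions independently from these distributions.*

In a Markov game, agent $i$ holds one parameter $\theta_{i,s}\in\Theta_i$ per state and plays $\pi_i(\cdot|s,\omega)=x_i(\theta_{i,s},\omega)$. A fresh seed is drawn at each step and seen by all agents. It is independent of the past and enters neither the rewards nor the transitions. Let $V_i^\theta$, $V^\theta$ and $Q^\theta$ denote the resulting values and the Q-function of $r$, averaged over the seeds. Let $u_i(\theta)$, $u(\theta)$ and $u^*$ be the averages of $V_i^\theta$, $V^\theta$ and $V^*$ under $\rho$.

**Lemma 1 (Preservation of the Potential)** *Identity (1) holds for all policies that are functions of the state and the current seed. In particular, $\nabla_iu_i=\nabla_iu$, where $\nabla_i$ is the gradient in agent $i$'s parameters.*

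*Proof:* Given the entire sequence of seeds, such policies are time-dependent Markov policies. Apply (1) and average over the sequence. The parameters of agent $i$ enter only its own policy, which gives the second claim. ■

Derivatives are taken within the affine hull of the parameter set. For a function $g$ on a compact convex set, define the first-order gap

$$\operatorname{Gap}_g(\theta)=\max_{\theta'}\langle\nabla g(\theta),\theta'-\theta\rangle .$$

A point is *stationary* if its gap is zero. On a product set, the gap is the sum of the nonnegative gaps of the factors. By Lemma 1, $\operatorname{Gap}_u$ is the sum of the agents' first-order gaps in their own values.

## III. Policy Gradient Play with a Shared Seed

We first describe the class at a single state. A *payoff* is a function $f:\mathcal A\to[0,1]$, extended multilinearly to profiles of mixed actions. The value of a seeded class under $f$ is

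$$U_f(\theta)=\mathbb E_\omega f\big(x_1(\theta_1,\omega),\dots,x_N(\theta_N,\omega)\big).$$

### A. Geometric Blocks

A *block* has an integer scale $n\ge2$ and $m$ anchors $v^1,\dots,v^m$, each a profile of mixed actions. Set

$$p=n^{-3},\qquad w=n^2,\qquad L=w+n^4,\qquad \mathcal L=\{w,\dots,L\}^m .$$

The parameter of agent $i$ is a table $z_i:\mathcal L\to\Delta(\mathcal A_i)$. We extend the table to all of $\mathbb Z^m$. For $\ell\notin\mathcal L$, put $z_i(\ell)=v_i^k$, where $k$ is the least index with $\ell_k<w$. If there is no such index, take $k=1$.

The seed draws $\tau\in\mathbb Z_{\ge0}^m$ with independent coordinates and $\mathbb P(\tau_k=h)=p(1-p)^h$. Agent $i$ uses the window average

$$\bar z_i(\tau)=\mathbb E_\nu\, z_i(\tau+\nu),\qquad \nu\text{ uniform on }\{0,\dots,w-1\}^m. \tag{2}$$

### B. Tie-Breaking Filters

Fix $\eta\in(0,1/2]$. A *filter* is an array $\xi$ of numbers $\xi_{i,b,c}\in[0,1]$, indexed by $i\in\mathcal N$, $b\in\mathcal A_i$ and $c\in\mathcal A$. It converts an intended joint action $a$ into a played one.

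With probability $1-\eta$, the seed tells everyone to play as intended. Otherwise it draws $i$ and $c$ uniformly. The agents other than $i$ then play $c_{-i}$. Agent $i$ plays $c_i$ with probability $\xi_{i,a_i,c}$, and $o_i$ otherwise. Each agent needs only its own intended action to follow this rule.

Writing $D_i(c)=f(c)-f(o_i,c_{-i})$, the expected payoff of intending $a$ is

$$f^\xi(a)=(1-\eta)f(a)+\frac{\eta}{NK}\sum_{i,c}\big[f(o_i,c_{-i})+\xi_{i,a_i,c}D_i(c)\big].\tag{3}$$

Each value of $f^\xi$ is an average of values of $f$. Hence $f^\xi$ is a payoff, $\|f^\xi-f\|_\infty\le\eta$, and $\|f^\xi-g^\xi\|_\infty\le\|f-g\|_\infty$.

### C. The Policy Class

Define the constants

$$\delta=\frac{\eta^3}{8N^2K^2},\qquad J=\Big\lceil\frac{4K}{\eta^2}\ln\frac2\delta\Big\rceil,\qquad \lambda=2\ln\frac{NK^3}{\eta},$$

$$n_1=\Big\lceil\frac{64N^2}{\delta}\Big\rceil,\qquad \Lambda=\frac{16n_1^3K^2}{\eta\delta},\qquad n_2=\lceil2N\lambda\Lambda\rceil,\qquad C=2n_2^3 .$$

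For an array $y=(y^{c,c'})_{c,c'\in\mathcal A}$ of distributions on $\mathcal A_i$, define the *readout* $R_i(y)\in\Delta(\mathcal A_i)$ by

$$R_i(y)(b)=\frac{S_b}{\sum_{b'}S_{b'}},\qquad S_b=\sum_{c}\Big(\sum_{c'}e^{-\lambda y^{c,c'}(b)}\Big)^{-1}.\tag{4}$$

This is a smooth version of choosing the action $b$ that maximizes $\max_c\min_{c'}y^{c,c'}(b)$.

Fix filters $\xi^1,\dots,\xi^J$ as in Lemma 3 below. They do not depend on the payoff. For each $j\le J$, the class $\mathcal C_\eta$ contains the following blocks, each with its own tables.

- For every $(c,c')\in\mathcal A^2$ there is a *comparison block* with scale $n_1$ and anchors $c,c'$. Its actions are treated as intended actions and passed through $\xi^j$. Let $y_{i,j}^{c,c'}=\mathbb E_\tau\bar z_i(\tau)$ be the law of agent $i$'s intended action in this block. It is an affine function of agent $i$'s table.
- There is one *main block* with scale $n_2$ and the single anchor $\big(R_i(y_{i,j})\big)_{i\in\mathcal N}$.

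The seed draws $j$ uniformly. It selects the main block of $j$ with probability $1-\eta$, and otherwise a uniformly chosen comparison block of $j$. It also supplies the shared variables of the selected block and filter. Finally, each agent privately replaces its action by a uniform one with probability $\eta/N$.

Agent $i$ computes its part of each main anchor from its own tables, so $\mathcal C_\eta$ is a seeded class. All gradients below include the dependence of these anchors on the tables.

### D. Policy Gradient Estimation

As in [1], gradients are estimated with the random horizons of [23].

**Algorithm 1** Seeded Policy Gradient Play, at iteration $t$

1. Draw shared independent horizons with $\mathbb P(\mathcal T_1=k)=(1-\gamma)\gamma^k$ and $\mathbb P(\mathcal T_2=k)=(1-\sqrt\gamma)\gamma^{k/2}$ for $k\ge0$.
2. Starting from $s_0\sim\rho$, play steps $0,\dots,\mathcal T_1+\mathcal T_2$ with the parameters $\theta_t$.
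3. Each agent $i$ uses its observed rewards $r_{i,k}$ to compute
$$\hat g_{i}=H\Big(\sum_{k=0}^{\mathcal T_2}\gamma^{k/2}r_{i,\mathcal T_1+k}\Big)\nabla_i\log\pi_i(a_{i,\mathcal T_1}|s_{\mathcal T_1},\omega_{\mathcal T_1}).$$
4. Each agent adds $\alpha_t\hat g_i$ to its parameters and takes the Euclidean projection onto its parameter set.

An agent observes only the states, the seeds, its own actions and its own rewards. No messages are sent.

## IV. Convergence of Seeded Policy Gradient Play in Markov Potential Games

For a vector $d$ whose entries sum to zero, write $|d|=\frac12\|d\|_1$. Such a vector is $|d|$ times a difference of two probability vectors. Therefore every payoff satisfies

$$|\langle\nabla_if(x),d_i\rangle|\le|d_i| .\tag{5}$$

For the same reason, its mixed second derivative in directions $d_i,d_l$ with $i\ne l$ is at most $2|d_i||d_l|$ in absolute value. Since $f$ is affine in each $x_i$, Taylor's theorem gives

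$$|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le N^2\max_i|x_i'-x_i|^2 .\tag{6}$$

**Lemma 2 (Shift Inequality)** *Consider a block with scale $n$ and fixed anchors $v^1,\dots,v^m$. For a payoff $f$, let $W(z)=\mathbb E f(\bar z(\tau))$. Then $\mathbb P(\tau+\nu\notin\mathcal L)\le2m/n$, and for all tables $z$ and all $k\le m$,*

$$f(v^k)-W(z)\le n^3\operatorname{Gap}_W(z)+\frac{4mN^2}{n}.\tag{7}$$

*Proof:* Let $\ell=\tau+\nu$, which has independent coordinates. Since $wp=1/n$ and $(1-p)^{n^4}\le e^{-n}\le1/n$, every coordinate satisfies

$$\mathbb P(\ell_k<w)\le\frac1n,\quad \mathbb P(\ell_k>L)\le\frac1n,\quad \mathbb P(\ell_k=w)\le p,\quad \mathbb P(\ell_k=L+1)\le\frac pn .\tag{8}$$

The first two bounds give the first claim.

Let $e_k$ be the $k$th unit vector and put $d_i(\ell)=z_i(\ell-e_k)-z_i(\ell)$. Replacing $z_i(\ell)$ by $z_i(\ell-e_k)$ for all $i$ and all $\ell\in\mathcal L$ gives feasible tables. Thus

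$$\operatorname{Gap}_W(z)\ge\sum_i\mathbb E\big[\mathbf 1\{\ell\in\mathcal L\}\langle\nabla_if(\bar z(\tau)),d_i(\ell)\rangle\big].$$

Suppose $\ell\notin\mathcal L$ and $\ell_k\notin\{w,L+1\}$. Then $\ell$ and $\ell-e_k$ have the same coordinates below $w$ and the same coordinates above $L$, so $d_i(\ell)=0$. By (8), the event $\{\ell\notin\mathcal L,\ \ell_k\in\{w,L+1\}\}$ has probability at most $p/n+2(m-1)p/n\le2mp/n$. By (5), removing the indicator therefore changes the sum by at most $2mNp/n$.

Next, $\mathbb E_\nu d_i(\tau+\nu)=\bar z_i(\tau-e_k)-\bar z_i(\tau)$. This vector has norm at most $1/w$, because the two windows share all but a fraction $1/w$ of their entries. Using (6) and $1/w^2=p/n$, we get

$$\operatorname{Gap}_W(z)\ge\mathbb Ef(\bar z(\tau-e_k))-W(z)-(N^2+2mN)\frac pn .\tag{9}$$

Given $\tau_k\ge1$, the vector $\tau-e_k$ has the law of $\tau$. If $\tau_k=0$ and all other coordinates are at least $w$, then $\bar z(\tau-e_k)=v^k$. Each of those coordinates is below $w$ with probability at most $1/n$. Hence

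$$\mathbb Ef(\bar z(\tau-e_k))\ge(1-p)W(z)+p\Big(f(v^k)-\frac{m-1}{n}\Big).$$

Substituting this in (9) and dividing by $p$ proves (7). ■

Both claims of Lemma 2 are needed. By (7), a stationary block is nearly as good as its anchors. By the first claim, the anchors are rarely used, so the block contributes little to the gradient of the parameters that define them.

The next step deals with ties, since agents could otherwise settle on parts of different maximizers. We say that a filter $\xi$ *isolates* $f$ if there are $I\subseteq\mathcal N$ and $a^*\in\mathcal A$ such that

$$f^\xi(a)\le\max f^\xi-\delta\quad\text{whenever }a_I\ne a_I^*,\tag{10}$$

$$f(a)\ge\max f-5\eta\quad\text{whenever }a_I=a_I^*.\tag{11}$$

**Lemma 3 (Uniform Isolation)** *There are filters $\xi^1,\dots,\xi^J$ such that every payoff is isolated by at least $(1-\eta)J$ of them. Filters with independent uniform entries have this property with probability at least $1-(\delta/2)^K$.*

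*Proof:* Fix a payoff $g$, and define $D_i$ from $g$. Let $I$ be the set of agents with $\max_c|D_i(c)|\ge\eta/N$. Draw one filter $\xi$ with independent uniform entries. For $i\in I$ and $b\in\mathcal A_i$, put

$$M_i(b)=\max\{g^\xi(a):a_i=b\}.$$

Choose $c$ with $|D_i(c)|\ge\eta/N$, and condition on all entries except $\xi_{i,b,c}$. By (3), $M_i(b)$ is affine in this entry, with a slope of magnitude at least $\eta^2/(N^2K)$. The numbers $M_i(b')$ with $b'\neq b$ do not depend on it. Thus

$$\mathbb P\Big(\big|M_i(b)-\max_{b'\ne b}M_i(b')\big|<2\delta\Big)\le\frac{4\delta N^2K}{\eta^2}=\frac{\eta}{2K}.$$

There are at most $K$ pairs $(i,b)$. So with probability at least $1-\eta/2$ none of these events occurs, and we then call $\xi$ *good* for $g$.

Let $\xi$ be good for $g$, and let $a^*$ maximize $g^\xi$. Then (10) holds for $g$ with $2\delta$ in place of $\delta$. Moreover, $g(a^*)\ge\max g-2\eta$, and changing the action of an agent outside $I$ changes $g$ by at most $2\eta/N$. So (11) holds for $g$ with $4\eta$ in place of $5\eta$. It follows that $\xi$ isolates every $f$ with $\|f-g\|_\infty\le\delta/2$.

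Take a set of at most $(2/\delta)^K$ payoffs $g$ that approximates every payoff within $\delta/2$. For each such $g$, Hoeffding's inequality bounds the probability that more than $\eta J$ of the filters are not good by $e^{-J\eta^2/2}\le(\delta/2)^{2K}$. A union bound completes the proof. ■

**Lemma 4 (Local Readout)** *The map (4) has the following properties.*

*(i) Suppose there are $c^\circ\in\mathcal A$ and $b^\circ\in\mathcal A_i$ with $y^{c^\circ,c}(b^\circ)\ge3/4$ and $y^{c,c^\circ}(b^\circ)\ge3/4$ for all $c$. Then $R_i(y)(b^\circ)\ge1-\eta/N$.*

*(ii) Along any direction with entries in $[-1,1]$, the derivative $\dot R_i$ satisfies $|\dot R_i|\le\lambda$.*

*Proof:* The term $c=c^\circ$ gives $S_{b^\circ}\ge e^{3\lambda/4}/K$. For $b\ne b^\circ$, the term $c'=c^\circ$ makes each inner sum at least $e^{-\lambda/4}$, so $S_b\le Ke^{\lambda/4}$. Hence $1-R_i(y)(b^\circ)\le K^3e^{-\lambda/2}=\eta/N$, which is (i).

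For (ii), the logarithm of each inner sum has its derivative in $[-\lambda,\lambda]$. The same is then true of $\log S_b$ and of $\log\sum_bS_b$. So the $b$th entry of $\dot R_i$ has magnitude at most $2\lambda R_i(y)(b)$. Summing over $b$ and halving gives (ii). ■

**Lemma 5 (Gradient Domination at One State)** *For the class $\mathcal C_\eta$, every payoff $f$ and every parameter $\theta$,*

$$\max f-U_f(\theta)\le10\eta+C\operatorname{Gap}_{U_f}(\theta).\tag{12}$$

*Proof:* The final uniform replacement amounts to substituting for $f$ another payoff within $\eta$ of it. It therefore suffices to prove (12) with $9\eta$ for the class without that step. For this class,

$$U_f=\frac1J\sum_jU_j,\qquad U_j=(1-\eta)W_j+\frac{\eta}{K^2}\sum_{c,c'}W_j^{c,c'}.$$

Here $W_j$ is the value of the main block under $f$, and $W_j^{c,c'}$ is the value of a comparison block under $f^{\xi^j}$. Different indices $j$ use disjoint parameters. Hence $\operatorname{Gap}_{U_f}=J^{-1}\sum_jG_j$, where $G_j=\operatorname{Gap}_{U_j}$.

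We claim that, whenever $\xi^j$ isolates $f$,

$$\max f-U_j\le8\eta+CG_j .\tag{13}$$

By Lemma 3, the remaining indices form a fraction at most $\eta$, and for them the left side is at most one. Averaging over $j$ then proves the lemma.

Since $C\ge\Lambda$, inequality (13) is immediate when $G_j\ge1/\Lambda$. Assume $G_j<1/\Lambda$, and take $I$ and $a^*$ from (10)–(11).

*Step 1: the comparison blocks are nearly stationary.* Move the tables of one comparison block toward any feasible tables. The entries of $y_{i,j}$ change at rates in $[-1,1]$. By Lemma 4(ii), each agent's part of the main anchor changes at a rate of norm at most $\lambda$.

The main block uses its anchor only when $\tau+\nu\notin\mathcal L$, which has probability at most $2/n_2$. By (5), the derivative of $W_j$ along this move has magnitude at most $2N\lambda/n_2\le1/\Lambda$. The derivative of $U_j$ is at most $G_j$. Therefore

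$$\operatorname{Gap}_{W_j^{c,c'}}\le\frac{K^2}{\eta}\Big(G_j+\frac1\Lambda\Big)\le\frac{2K^2}{\eta\Lambda}=\frac{\delta}{8n_1^3}.$$

*Step 2: the main anchor is nearly optimal.* Let $c^\circ$ maximize $f^{\xi^j}$. If $c^\circ\in\{c,c'\}$, Lemma 2 with $m=2$ gives

$$\max f^{\xi^j}-W_j^{c,c'}\le\frac\delta8+\frac{8N^2}{n_1}\le\frac\delta4 .$$

By (10), the intended joint action in such a block satisfies $a_I=a_I^*$ with probability at least $3/4$. So Lemma 4(i) applies to every $i\in I$, with $b^\circ=a_i^*$. A joint action drawn from the main anchor $v$ then agrees with $a^*$ on $I$ with probability at least $1-\eta$. By (11), $f(v)\ge\max f-6\eta$.

*Step 3: the main block is nearly as good as its anchor.* The main tables enter $U_j$ only through $(1-\eta)W_j$, and they do not affect $v$. The gap of $W_j$ in these tables is thus at most $2G_j$. Lemma 2 with $m=1$ gives

$$W_j\ge f(v)-2n_2^3G_j-\frac{4N^2}{n_2}\ge\max f-7\eta-CG_j .$$

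Since $U_j\ge W_j-\eta$, this proves (13). ■

**Lemma 6 (Size and Regularity)** *The number of parameters of $\mathcal C_\eta$ and the constant $C$ are bounded by polynomials in $K$ and $1/\eta$. So is a constant $B\ge1$ that bounds the norms of the gradient and the Hessian of every $\log\pi_i(a_i|s,\omega)$. In a Markov potential game satisfying Assumption 1, the vector $\hat g=(\hat g_i)_i$ of Algorithm 1 and the potential satisfy*

$$\mathbb E[\hat g\,|\,\theta]=\nabla u(\theta),\qquad\|\hat g\|\le\sigma:=2\sqrt NH^2B,\qquad\|\nabla^2u\|\le\sigma^2 .$$

*Proof:* There are at most $JK\big(K^2(n_1^4+1)^2+n_2^4+1\big)$ parameters. All constants of Section III-C are polynomially bounded, since $N\le K$.

For a fixed seed, each action probability is an affine function of the agent's tables and readouts, with coefficients of magnitude at most one. Likewise, $y_{i,j}$ is affine in the tables with such coefficients. The first and second partial derivatives of (4) are $O(\lambda)$ and $O(\lambda^2)$. Every action probability is at least $\eta/(NK)$. These facts give a polynomial $B$.

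Since $\mathbb P(\mathcal T_2\ge k)=\gamma^{k/2}$, the reward sum in Algorithm 1 is conditionally unbiased for agent $i$'s Q-value at step $\mathcal T_1$. The policy gradient theorem and Lemma 1 give $\mathbb E\hat g_i=\nabla_iu_i=\nabla_iu$. The reward sum is at most $1/(1-\sqrt\gamma)\le2H$, which bounds $\hat g$.

Finally, differentiating the likelihood of steps $0,\dots,k$ twice gives

$$\|\nabla^2u\|\le\sum_{k\ge0}\gamma^k\big[(k+1)^2NB^2+(k+1)B\big]\le3NB^2H^3\le\sigma^2 .\qquad■$$

We now state the main result.

**Theorem 1 (Near-Global Optimality of Stationary Points)** *Let $\epsilon\in(0,1)$, and use the class $\mathcal C_\eta$ with $\eta=\epsilon/(10H^2)$ at each state. In every finite game satisfying Definition 1 and Assumption 1, for all $\theta$ and $s$,*

$$V^*(s)-V^\theta(s)\le\epsilon+\frac{CH}{\rho_{\min}}\operatorname{Gap}_u(\theta).\tag{14}$$

*Moreover, no agent can gain more than $V^*(s)-V^\theta(s)$ from state $s$ by a unilateral deviation, even one that uses the seeds and the full history. In particular, every stationary point is $\epsilon$-optimal for the potential and is an $\epsilon$-Nash equilibrium from every state.*

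*Proof:* Fix $\theta$, and define the payoffs $f_s=Q^\theta(s,\cdot)/H$. Then $V^\theta(s)=HU_{f_s}(\theta_s)$, where $\theta_s$ collects the parameters at state $s$. Let $\rho_\theta(s)=\sum_k\gamma^k\mathbb P(s_k=s)$, which is at least $\rho_{\min}$. With $f_s$ held fixed, the policy gradient theorem reads

$$\nabla_{\theta_s}u(\theta)=H\rho_\theta(s)\nabla U_{f_s}(\theta_s).$$

Hence $\operatorname{Gap}_u(\theta)\ge H\rho_{\min}\operatorname{Gap}_{U_{f_s}}(\theta_s)$ for every $s$. Lemma 5 holds for all payoffs, so it applies to $f_s$ although $f_s$ depends on $\theta$. It gives

$$\max_aQ^\theta(s,a)-V^\theta(s)\le10\eta H+\frac{C}{\rho_{\min}}\operatorname{Gap}_u(\theta).$$

The left side is the Bellman residual of $V^\theta$ at $s$. The Bellman operator is a $\gamma$-contraction with fixed point $V^*$, so $\|V^*-V^\theta\|_\infty$ is at most $H$ times the largest residual. This proves (14).

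A deviating agent faces a discounted Markov decision process on the countable set of pairs $(s,\omega)$, with finitely many actions and bounded rewards. It therefore has an optimal policy that depends only on $(s,\omega)$. By Lemma 1, its gain from that policy equals the gain in the potential, which is at most $V^*(s)-V^\theta(s)$. ■

Theorem 1 concerns the policy class, so it applies to any method that makes the first-order gap small. For Algorithm 1, we combine it with the Moreau envelope argument of [24].

**Theorem 2 (Last-Iterate Guarantees)** *In the setting of Theorem 1, run Algorithm 1 from any initial parameters.*

*(i) If the stepsizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then almost surely*

$$\limsup_{t\to\infty}\,\big(u^*-u(\theta_t)\big)\le2\epsilon .$$

*(ii) There are a constant stepsize and a time $T$, polynomial in $K$, $|\mathcal S|$, $H$, $1/\rho_{\min}$ and $1/\epsilon$, such that*

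$$\mathbb E[u^*-u(\theta_t)]\le4\epsilon\quad\text{for all }t\ge T.$$

*Each iteration uses one episode of expected length at most $3H$. Both bounds also hold for the largest gain from a unilateral deviation, starting from $\rho$.*

*Proof:* Let $\beta=\sigma^2/\epsilon$. By Lemma 6, $u$ is $\sigma$-Lipschitz and $\beta$-smooth. Define

$$\Psi(\theta)=\max_{\theta'}\big\{u(\theta')-\beta\|\theta'-\theta\|^2\big\},\qquad Y(\theta)=u^*-\epsilon-\Psi(\theta).$$

The maximized function is strongly concave. Let $\theta^+$ be its maximizer and let $q=\|\theta^+-\theta\|$. We have $0\le\Psi-u\le\sigma q-\beta q^2\le\epsilon$ and $0\le\Psi\le u^*$. Consequently,

$$-\epsilon\le Y\le H,\qquad u^*-u\le Y+2\epsilon .\tag{15}$$

Let $D_\Theta$ be the diameter of the parameter set. Optimality of $\theta^+$ gives $\operatorname{Gap}_u(\theta^+)\le2\beta D_\Theta q$. Also, $\Psi(\theta)\ge u(\theta)\ge u(\theta^+)-\sigma q$. Applying Theorem 1 at $\theta^+$, we obtain

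$$Y(\theta)\le\kappa q,\qquad\kappa:=\sigma+2\beta D_\Theta CH/\rho_{\min}.\tag{16}$$

Now use $\theta_t^+$ as a candidate in the definition of $\Psi(\theta_{t+1})$. Projection is nonexpansive, so

$$\Psi(\theta_{t+1})\ge\Psi(\theta_t)+2\alpha_t\beta\langle\hat g,\theta_t^+-\theta_t\rangle-\beta\sigma^2\alpha_t^2 .$$

Smoothness and the inequality $u(\theta_t^+)-u(\theta_t)\ge\beta q_t^2$ imply $\langle\nabla u(\theta_t),\theta_t^+-\theta_t\rangle\ge\beta q_t^2/2$. Write $Y_t=Y(\theta_t)$ and $\mu=\beta^2/\kappa^2$. Taking conditional expectations and using (16),

$$\mathbb E[Y_{t+1}\,|\,\theta_0,\dots,\theta_t]\le Y_t-\alpha_t\mu\max(Y_t,0)^2+\beta\sigma^2\alpha_t^2 .\tag{17}$$

For (i), inequalities (15) and (17) show that $Y_t+\epsilon+\beta\sigma^2\sum_{k\ge t}\alpha_k^2$ is a nonnegative supermartingale. So $Y_t$ converges almost surely. Summing the expectations in (17) shows that $\sum_t\alpha_t\max(Y_t,0)^2$ is almost surely finite. Since $\sum_t\alpha_t=\infty$, the limit of $Y_t$ is nonpositive. Then (15) proves (i).

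For (ii), take

$$\alpha=\min\Big\{\frac{\mu\epsilon^2}{2\beta\sigma^2},\sqrt{\frac{\epsilon}{\beta\sigma^2}}\Big\},\qquad T=\Big\lceil\frac{2H}{\alpha\mu\epsilon^2}\Big\rceil .$$

By (17) and Jensen's inequality, $\mathbb EY_t$ decreases by at least $\alpha\mu\epsilon^2/2$ whenever it is at least $\epsilon$. Otherwise it increases by at most $\epsilon$. It therefore falls below $\epsilon$ by time $T$ and stays at most $2\epsilon$ afterwards. Then (15) proves (ii), and Lemma 6 shows that $T$ is polynomial.

The expected episode length is $\mathbb E[\mathcal T_1+\mathcal T_2+1]\le3H$. The claim about deviations follows from Theorem 1. ■

**Remark 1** *Up to logarithmic factors, our choices give $C=O(K^{30}\eta^{-39})$. We have not tried to reduce these exponents.*

## V. The Role of the Seed and of the Number of Agents

We use static games in this section. They are Markov games with one state, up to the factor $H$.

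### A. Networked Policies without a Seed

The networked policies of [1] depend on all parameters, but the actions are independent given the parameters. The next result shows that every such class has a trap, even under perfect communication. It is a version, for arbitrary continuous parameterizations, of the obstruction described in [10].

**Proposition 1** *Let $x$ be a continuous map from a nonempty set $\Theta\subseteq\mathbb R^M$ to $\prod_i\Delta(\mathcal A_i)$. There are a common payoff $f$ with $\max f=1$ and a nonempty relatively open set $O\subseteq\Theta$ with the following properties. The value $U=f\circ x$ is at most $3/4$ on $O$, and no continuous path along which $U$ is nondecreasing leaves $O$. If $\Theta$ is compact, then $O$ contains a local maximizer of $U$.*

*Proof:* Let $P$ be the probability that $a_1=o_1$ and $a_2=o_2$. Let $P'$ be the probability that $a_1\ne o_1$ and $a_2\ne o_2$. Independence and the Cauchy–Schwarz inequality give $\sqrt P+\sqrt{P'}\le1$.

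If $P\le3/4$ throughout $\Theta$, choose $f$ so that $U=P$, and take $O=\Theta$.

Otherwise choose $f$ so that $U=\frac34P+P'$, and take $O=\{P>1/4,\ U>1/2\}$. This set contains every point with $P>3/4$, so it is nonempty. We have $U\le\frac34P+(1-\sqrt P)^2$. This bound equals $7/16$ at $P=1/4$ and is at most $3/4$ for $P\in[1/4,1]$. A nondecreasing path from $O$ therefore cannot reach $P=1/4$, and it stays in $O$. If $\Theta$ is compact, a maximizer of $U$ over $\{P\ge1/4\}$ lies in $O$ and is a local maximizer. ■

### B. The Number of Parameters

The number $K$ is exponential in $N$. A guarantee for all payoffs and all stationary points cannot avoid this dependence, even with both a seed and a network.

**Proposition 2** *Consider any differentiable map from a set of $M\le K-2$ real parameters to $\Delta(\mathcal A)$, and let $U_f$ be the expected payoff. For every parameter $\theta$, there is a payoff $f$ with $\nabla U_f(\theta)=0$ and $U_f(\theta)=\max f-1/2$.*

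*Proof:* The conditions $\nabla U_g(\theta)=0$ and $U_g(\theta)=0$ are at most $K-1$ homogeneous linear equations in $g\in\mathbb R^{\mathcal A}$. Take a nonzero solution, and choose its scale and sign so that $\max g=\|g\|_\infty=1/2$. Then $f=g+1/2$ has the stated properties. ■

### C. Submodular Potentials

Structured games admit much smaller classes. Regard the action sets as disjoint and $o_i$ as idling. Call a payoff *monotone submodular* if $f(a)=F(\{a_i:a_i\ne o_i\})$ for a monotone submodular set function $F$. Such potentials arise in coverage games with marginal-contribution rewards.

Nash equilibria of these games guarantee only half of the optimum [25]. No algorithm with polynomially many value queries guarantees a constant ratio above $1-1/e$ [26]. We combine Lemma 2 with the auxiliary objective of [27], [28] to reach this ratio at stationary points of the actual expected potential.

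**Theorem 3** *Let $\eta\in(0,1/2]$ and $n=\lceil4N^2/\eta^3\rceil$. There is a seeded class with $(n^4+2)|\mathcal A_i|$ parameters for agent $i$ such that, for every monotone submodular payoff $f$ and every $\theta$,*

$$U_f(\theta)\ge(1-1/e)\max f-4\eta-3n^3\operatorname{Gap}_{U_f}(\theta).$$

*Proof:* Agent $i$ holds a mixed action $v_i$ and one table. With probability $1-\eta$, the seed selects a block with scale $n$ and the single anchor $v$. Let $W$ be its value. Otherwise the seed draws $\zeta\in[\eta,1]$ with density $e^{\zeta-1}/(Z\zeta)$, where the normalizing constant satisfies $Z\le1/\eta$. The agents then play $x(\zeta)=\zeta v+(1-\zeta)o$. Put $\phi(\zeta)=f(x(\zeta))$ and $W_0(v)=\mathbb E\phi(\zeta)$, so that $U_f=(1-\eta)W+\eta W_0$.

Let $a^*$ maximize $f$. Monotonicity and submodularity give, for every $a$,

$$\sum_i\big[f(a_i^*,a_{-i})-f(o_i,a_{-i})\big]\ge\max f-f(a).$$

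Averaging over $a\sim x(\zeta)$ yields $\langle\nabla f(x(\zeta)),a^*-o\rangle\ge\max f-\phi(\zeta)$. Since $\phi'(\zeta)=\langle\nabla f(x(\zeta)),v-o\rangle$, we obtain

$$Z\langle\nabla W_0(v),a^*-v\rangle\ge\int_\eta^1e^{\zeta-1}\big(\max f-\phi-\phi'\big)\,d\zeta\ge(1-e^{\eta-1})\max f-f(v).$$

Let $G=\operatorname{Gap}_{U_f}(\theta)$. By (5) and the first claim of Lemma 2, the derivative of $W$ along $a^*-v$ has magnitude at most $2N/n$. Hence $\langle\nabla W_0(v),a^*-v\rangle\le(G+2N/n)/\eta$. Using $e^{\eta-1}\le1/e+\eta$, we get

$$f(v)\ge(1-1/e)\max f-\eta-\frac{G+2N/n}{\eta^2}\ge(1-1/e)\max f-2\eta-n^3G .$$

The gap of $W$ in the tables is at most $2G$, so Lemma 2 gives $W\ge f(v)-2n^3G-\eta$. Finally, $U_f\ge W-\eta$. ■

## VI. Conclusion

A shared seed and a suitable policy class make stationarity a certificate of near-global optimality in finite Markov potential games satisfying Definition 1 and Assumption 1. The agents keep their own rewards, follow their own gradients and exchange no messages. No parameterization of independently sampled actions has this property, whatever the network. It remains open to obtain practical exponents, and to treat discounted games whose potential identity holds only for stationary policies.

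## References

[1] S. Aydın and C. Eksin, "Policy gradient play over time-varying networks in Markov potential games," in *IEEE Conference on Decision and Control*, 2023.

[2] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.

[3] S. V. Macua, J. Zazo, and S. Zazo, "Learning parametric closed-loop policies for Markov potential games," arXiv:1802.00899, 2018.

[4] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, "Global convergence of multi-agent policy gradient in Markov potential games," arXiv:2106.01969, 2021.

[5] R. Zhang, Z. Ren, and N. Li, "Gradient play in stochastic games: Stationary points, convergence, and sample complexity," arXiv:2106.00198, 2021.

[6] D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović, "Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence," in *ICML*, 2022.

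[7] W. Mao, L. Yang, K. Zhang, and T. Başar, "On improving model-free algorithms for decentralized multi-agent reinforcement learning," in *ICML*, 2022.

[8] D. Chen, Q. Zhang, and T. T. Doan, "Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games," arXiv:2206.07642, 2022.

[9] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *Journal of Machine Learning Research*, vol. 22, 2021.

[10] J. Ye, C. Li, J. Wang, and C. Zhang, "Towards global optimality in cooperative MARL with the transformation and distillation framework," arXiv:2207.11143, 2022.

[11] Y. Zhao, Z. Yang, Z. Wang, and J. D. Lee, "Local optimization achieves global optimality in multi-agent reinforcement learning," arXiv:2305.04819, 2023.

[12] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, and N. Li, "Equilibrium selection for multi-agent reinforcement learning: A unified framework," arXiv:2406.08844.

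[13] A. Maddux, R. Ouhamma, and M. Kamgarpour, "Finite-time convergence to an ε-efficient Nash equilibrium in potential games," arXiv:2405.15497, 2024.

[14] D. S. Bernstein, E. A. Hansen, and S. Zilberstein, "Bounded policy iteration for decentralized POMDPs," in *IJCAI*, 2005.

[15] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[16] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Transactions on Information Theory*, vol. 60, 2014.

[17] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *American Economic Review*, vol. 79, 1989.

[18] D. M. Frankel, S. Morris, and A. Pauzner, "Equilibrium selection in global games with strategic complementarities," *Journal of Economic Theory*, vol. 108, 2003.

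[19] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, 2024.

[20] T. Ui, "Robust equilibria of potential games," *Econometrica*, vol. 69, 2001.

[21] J. Hofbauer and G. Sorger, "Perfect foresight and equilibrium selection in symmetric potential games," *Journal of Economic Theory*, vol. 85, 1999.

[22] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[23] K. Zhang, A. Koppel, H. Zhu, and T. Başar, "Global convergence of policy gradient methods to (almost) locally optimal policies," *SIAM Journal on Control and Optimization*, vol. 58, 2020.

[24] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, 2019.

[25] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *FOCS*, 2002.

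[26] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *ACM Conference on Electronic Commerce*, 2008.

[27] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, vol. 43, 2014.

[28] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," in *ICML*, 2022.
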